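# Painlevé II and the Airy Kernel at the Edge of Repulsive Quantum Gases: Ground States in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge of the spectrum of a large random hermitian matrix is described by the Airy kernel and, through its Fredholm determinant, by the Hastings–McLeod solution $q$ of Painlevé II. We show that the same two objects describe the edge of a trapped interacting quantum gas in two and three dimensions. We treat ground states at given chemical potential, near an edge point where the trap is slowly varying and asymptotically linear. The pair potential is fixed, radial, nonnegative, of finite range, and bounded away from zero near the origin. Hard spheres are allowed, and the bulk need not be dilute. For spinless bosons we prove complete Bose–Einstein condensation on the length scale of the boundary layer, with condensate wave function $q$. For fermions we prove that the local statistics become determinantal, with the $d$-dimensional Airy kernel.

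## I. INTRODUCTION AND SUMMARY OF RESULTS

### A. Introduction

This paper concerns the layer that separates a trapped gas of interacting quantum particles from the surrounding vacuum. For the ground states and repulsive interactions specified in Sec. I B, this layer is governed by two objects from random matrix theory.

The first is the *Airy kernel*
$$K(s,t)=\int_0^\infty \mathrm{Ai}(s+z)\,\mathrm{Ai}(t+z)\,dz,$$
which projects onto the negative spectrum of $-d^2/ds^2+s$. The second is the solution of
$$q''=sq+2q^3,\qquad q(s)\sim \mathrm{Ai}(s)\quad(s\to+\infty). \tag{1.1}$$
Hastings and McLeod [1] showed that $q$ is positive and that $q(s)\sim\sqrt{-s/2}$ as $s\to-\infty$. Tracy and Widom [2] connected the two objects: the Fredholm determinant $D(s)$ of $K$ on $(s,\infty)$ satisfies
$$(\log D)''=-q^2. \tag{1.2}$$
The eigenvalues of the Gaussian Unitary Ensemble are distributed like free fermions in a one-dimensional harmonic well. So $D$ describes the edge of one solvable quantum gas, and one may ask what remains when the particles interact and move in higher dimensions.

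For *free* fermions in dimension $d$ the edge has a kernel built from $K$. It appears in [3,4], and its universality with respect to the trap was proved by Deleporte and Lambert [5]. Stéphan [6] gave heuristic and numerical evidence, in one dimension, that short-range interactions do not change the edge.

For bosons, Dalfovo, Pitaevskii and Stringari [7] obtained (1.1) as the boundary layer of the Gross–Pitaevskii equation. That step was made rigorous in [8,9]. The Gross–Pitaevskii equation itself, with complete condensation, has been derived from the many-body problem in limits where the whole gas becomes infinitely dilute [10,11]. (A recent preprint [12] reports a positive condensate fraction for the homogeneous hard-sphere gas at small fixed density.)

The derivations in [10,11] compare total energies. At fixed bulk density the boundary layer carries a vanishing fraction of the energy, and no formula for the bulk energy is available. Our argument is local and needs no description of the bulk. We know of no earlier proof of either edge law, in two or three dimensions, for a fixed nonzero interaction at fixed bulk density.

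### B. The Model

Throughout, $d=2$ or $3$. The Hamiltonian, defined by its quadratic form, is
$$\sum_{i=1}^N\big(-\Delta_i+V_\ell(x_i)-\mu_\ell\big)+\sum_{i<j}W(x_i-x_j).$$
The particles are spinless bosons, or fermions with $m\ge1$ spin states. The parameter $\ell\to\infty$ is the thickness of the boundary layer. We put the origin at the edge and write $x=(s(x),x')$, where $s$ is the coordinate normal to the edge. We make two assumptions.

**(W)** The function $W:\mathbb R^d\to[0,\infty]$ is measurable, radial and independent of $\ell$. For some $r_0,r_1,w_0>0$, it vanishes for $|x|>r_1$ and is at least $w_0$ for $|x|\le r_0$.

**(U)** Each $V_\ell$ is continuous and tends to $+\infty$ at infinity. The functions $U_\ell(x)=\ell^2(V_\ell(\ell x)-\mu_\ell)$ converge locally uniformly to $s(x)$, and $U_\ell(x)\ge-C(1+|x|)$ with $C$ independent of $\ell$.

The main example is the thermodynamic limit. Here $\mu$ is fixed, $V_\ell(x)=V(x_0+\varepsilon x)$, and $\varepsilon\to0$. Suppose that $V$ is continuous, tends to $+\infty$, and is differentiable at $x_0$, with $V(x_0)=\mu$ and $\nabla V(x_0)\neq0$. Then (U) holds with the $s$-axis along $\nabla V(x_0)$ and
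$$\ell=(\varepsilon|\nabla V(x_0)|)^{-1/3}.$$
The depth $\mu-\min V$, which controls the bulk density, is arbitrary.

From now on lengths are measured in units of $\ell$. With $W_\ell(x)=\ell^2W(\ell x)$, the energy is
$$\mathcal E(\phi)=\int\sum_i|\nabla_i\phi|^2+\Big(\sum_iU_\ell(x_i)+\sum_{i<j}W_\ell(x_i-x_j)\Big)|\phi|^2 .$$
Let $E_M$ be its minimum over normalized $M$-particle functions of the given statistics, with $E_0=0$. A *ground state* is a normalized minimizer $\psi$ whose particle number $N$ satisfies
$$E_N\le E_M\quad\text{for all }M\ge0. \tag{1.3}$$
Ground states exist for all large $\ell$, and we may choose any of them. The reduced density matrices are
$$\gamma^{(k)}(x_1,\dots,x_k;y_1,\dots,y_k)=\frac{N!}{(N-k)!}\int\psi(x_1,\dots,x_k,X)\,\overline{\psi(y_1,\dots,y_k,X)}\,dX,$$
with $\gamma^{(k)}=0$ for $k>N$. Such kernels *converge locally* if their restrictions to $B^k$ converge in trace norm for every ball $B$.

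We recall the definition of the scattering length $a>0$ from [11, Appendix C]. The equation $-2\Delta g_0+Wg_0=0$ has a nonnegative, radial, nondecreasing weak solution of locally finite energy. For $|x|>r_1$ it equals $1-a/|x|$ if $d=3$, and $\log(|x|/a)$ if $d=2$. We set
$$\kappa=\frac{4\pi a}{\ell}\quad(d=3),\qquad \kappa=\frac{2\pi}{\log\ell}\quad(d=2).$$

### C. Bosons and the Painlevé Transcendent

We regard $q$ as a function on $\mathbb R^d$ depending only on $s$.

**Theorem 1.** *Let $d\in\{2,3\}$, assume (W) and (U), and let $\psi$ be a ground state of spinless bosons in the sense of (1.3). As $\ell\to\infty$, for every $k$,*
$$\kappa^k\gamma^{(k)}(x_1,\dots,x_k;y_1,\dots,y_k)\longrightarrow\prod_{i=1}^kq(x_i)\,q(y_i)$$
*locally. Moreover $\kappa\sum_i\delta_{x_i}\to q^2dx$ vaguely in probability.*

Thus a fixed ball in the layer holds of order $1/\kappa$ particles, and all but a vanishing fraction of them occupy the orbital $q$ restricted to that ball.

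By (1.2), the Airy determinant enters as a law of large numbers. Let $\Sigma$ be a tangential cube and let $n$ be the number of bosons in $(s,t)\times\Sigma$. Then, in probability,
$$\frac{\kappa\, n}{|\Sigma|}\longrightarrow\frac{D'(s)}{D(s)}-\frac{D'(t)}{D(t)} .$$

### D. Fermions and the Airy Kernel

Let $h=-\Delta+s$. A Fourier transform in $x'$ shows that the projection onto the negative spectrum of $h$ has kernel
$$K_d(x,y)=\int_{\mathbb R^{d-1}}e^{ip\cdot(x'-y')}\,K\big(s(x)+|p|^2,\ s(y)+|p|^2\big)\,\frac{dp}{(2\pi)^{d-1}} .$$

**Theorem 2.** *Let $d\in\{2,3\}$, assume (W) and (U), and let $\psi$ be a ground state of fermions in the sense of (1.3). As $\ell\to\infty$, for every $k$,*
$$\gamma^{(k)}\longrightarrow\det\big(K_d(x_i,y_j)\,\delta_{\sigma_i\tau_j}\big)_{i,j=1}^k$$
*locally, where $\sigma_i,\tau_j$ are the spin indices. The probability that a bounded Borel set $\Lambda$ contains exactly $n$ particles tends to*
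$$\frac{(-1)^n}{n!}\,\frac{\partial^n}{\partial\lambda^n}\det(I-\lambda\,1_\Lambda K_d1_\Lambda)^m\Big|_{\lambda=1}.$$

### E. The Method

By (1.3), neither inserting nor removing a particle can lower the energy. Removal gives pointwise bounds on all correlation functions near the edge (Sec. II). With these bounds we compute the energy change under insertion or removal, including the short-distance correlations (Sec. III).

For fermions, the two resulting inequalities determine the limit directly (Sec. IV). For bosons they are nonlinear, and we need the following uniqueness theorem (Sec. V). We write $u(f)=\int fu$.

**Theorem 3.** *Let $d\in\{2,3\}$ and let $u\in H^1_{\rm loc}(\mathbb R^d)$ take values in a separable real Hilbert space. Put $\varrho=|u|^2$ and $h_\varrho=h+2\varrho$. Suppose that, for all real $f\in C_c^\infty(\mathbb R^d)$,*
$$\text{(a)}\quad\int f\,h_\varrho f\ge0,\qquad\qquad\text{(b)}\quad u(f)\cdot u(h_\varrho f)\le0 .$$
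*Then $u=q\,e$ for a constant unit vector $e$.*

No condition at infinity is imposed. Every solution of $\Delta u=su+2|u|^2u$ satisfies (b), and (a) selects the Hastings–McLeod solution among them.

Theorems 1 and 2 are local and give no rate of convergence. They do not assert coherence across the whole trap. Nor do they cover positive temperature, or prescribed particle numbers that fail (1.3).

## II. BOUNDS ON THE CORRELATION FUNCTIONS

### A. Preliminaries

Put $\nu=1/\kappa$ for bosons and $\nu=1$ for fermions. We take $\ell$ large, so that $\nu\ge1$ and $\kappa\nu\le1$. Constants $c,C>0$ do not depend on $\ell$. Inner products are antilinear in the first argument, and spin sums are implicit. We write $\langle\cdot\rangle$ for expectation in $\psi$, and $n_\Lambda$ for the number of particles in $\Lambda$.

We use $\mathcal E$ also on functions without symmetry. Since it commutes with permutations,
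$$\mathcal E(\phi,\psi)=E_N(\phi,\psi) \tag{2.1}$$
for every $N$-particle $\phi$ of finite energy. For real bounded Lipschitz $F$,
$$\operatorname{Re}\mathcal E(F^2\phi,\phi)=\mathcal E(F\phi)-\int|\nabla F|^2|\phi|^2 . \tag{2.2}$$
By (1.3),
$$\mathcal E(\phi)\ge E_N\|\phi\|^2 \tag{2.3}$$
for $\phi$ in any number of variables, provided it has the right symmetry. For bosons no symmetry is needed. Indeed, replacing $\phi$ by the square root of the permutation average of $|\phi|^2$ preserves the norm and does not raise the energy.

We also use the notation
$$e_i(\phi)=|\nabla_i\phi|^2+\sum_{j\neq i}W_\ell(x_i-x_j)|\phi|^2 .$$

### B. The Energy in a Cube

The first lemma is a local exclusion bound of the kind used in [13,14].

**Lemma 1.** *Let $Q$ be a unit cube and let $\phi\in H^1(Q^n)$, antisymmetric in the case of fermions. Then*
$$\sum_i\int_{Q^n}e_i(\phi)\ge\nu\big(c\,(n/\nu)^{5/3}-C\big)\int_{Q^n}|\phi|^2 .$$

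*Proof.* For fermions, the sum of the lowest $n$ Neumann eigenvalues, counted with spin, is at least $cn^{1+2/d}-C$.

For bosons it suffices to obtain the factor $c\kappa n^2$ when $n\ge2$. Put $p_0=\lceil\sqrt d\,\ell/r_0\rceil$. Two points in a cube of side $1/p_0$ have interaction at least $w_0\ell^2$. Note also that $\kappa\le C\ell^{2-d}$.

If $n\ge2p_0^d$, divide $Q$ into $p_0^d$ equal cubes. The Schwarz inequality gives
$$\sum_{i\ne j}W_\ell(x_i-x_j)\ge w_0\ell^2\big(n^2p_0^{-d}-n\big)\ge c\kappa n^2 .$$

Otherwise divide $Q$ into cubes $Q'$ of side $1/p$, where $p=\lfloor(n/2)^{1/d}\rfloor\le p_0$. We claim that for $x\in Q'$ and $v\in H^1(Q')$,
$$I:=\int_{Q'}\big(|\nabla v(y)|^2+W_\ell(y-x)|v(y)|^2\big)\,dy\ \ge\ c\kappa p^d\int_{Q'}|v|^2 . \tag{2.4}$$
Choose a cube $Q''\subset Q'$ of side $1/p_0$ containing $x$, and let $v_{Q'},v_{Q''}$ be the means of $v$. Then
$$|v_{Q''}|^2\le C\ell^{d-2}I\le CI/\kappa.$$
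We use the standard bound [15, Lemma 7.16]
$$|v(y)-v_{Q'}|\le C\int_{Q'}|y-z|^{1-d}|\nabla v(z)|\,dz .$$
Averaging over $y\in Q''$ and applying the Schwarz inequality gives
$$|v_{Q''}-v_{Q'}|^2\le CI\int_{|z|\le\sqrt d}(|z|+1/\ell)^{2-2d}\,dz\le CI/\kappa .$$
Poincaré's inequality now yields $\int_{Q'}|v|^2\le C(p^{-d}/\kappa+p^{-2})I$. Since $\kappa p^{d-2}\le C$, this proves (2.4).

Apply (2.4) in each variable $x_i$, with the others fixed, on every cube $Q'$ containing one of the others. In any configuration at least $n-p^d\ge n/2$ particles share their cube with another. Since $p^d\ge cn$, summing over $i$ gives the factor $c\kappa n^2$. ∎

Lemma 1 and the growth of $U_\ell$ show that $E_M\to\infty$ as $M\to\infty$. Each $E_M$ is attained by compactness, so ground states exist. Also $N\geq1$ for large $\ell$, because (U) gives $E_1<0$.

### C. Removing Particles

Put $w(x)=e^{-|x|}$ and $Z=1+\nu^{-1}\sum_iw(x_i)$.

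**Lemma 2.** *For every integer $k\ge0$,*
$$\langle Z^k\rangle\le C_k,\qquad\int Z^k\sum_iw(x_i)\,e_i(\psi)\le C_k\,\nu .$$

*Proof.* Take $F=w(x_1)^{1/2}Z^{k/2}$. Since $|\nabla Z|^2\le Z$, we have $|\nabla F|\le C_kF$. By (2.1) and (2.2),
$$\mathcal E(F\psi)=E_N\|F\psi\|^2+\int|\nabla F|^2|\psi|^2.$$
By (2.3), the terms on the left that do not involve particle 1 contribute at least $E_N\|F\psi\|^2$. Hence the remaining terms are at most $\int|\nabla F|^2|\psi|^2$. Using (U) and summing over the choice of particle, we obtain
$$\int Z^k\sum_iw(x_i)\,e_i(\psi)\le C_k\Big\langle Z^k\sum_iw(x_i)(1+|x_i|)\Big\rangle . \tag{2.5}$$

Tile space by unit cubes $Q$. Let $w_Q$ and $r_Q$ be the values of $w$ and $1+|x|$ at the center of $Q$, and set
$$z_Q=n_Q/\nu,\qquad\tilde Z=1+\sum_Qw_Qz_Q,\qquad S=\sum_Qw_Qr_Qz_Q .$$
The ratio $Z/\tilde Z$ is bounded above and below. Moreover, $\tilde Z$ is constant once the cube containing each particle is specified. Lemma 1 and (2.5) therefore give
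$$\Big\langle\tilde Z^k\sum_Qw_Qz_Q^{5/3}\Big\rangle\le C_k\langle\tilde Z^k(1+S)\rangle .$$
By Young's inequality, $S\le\epsilon\sum_Qw_Qz_Q^{5/3}+C_\epsilon$. All these expectations are finite, so choosing $\epsilon$ small gives
$$\langle\tilde Z^kS\rangle\le C_k\langle\tilde Z^k\rangle.$$
Since $\tilde Z\le1+S$, the first assertion follows by induction on $k$. The second then follows from (2.5). ∎

For a nonnegative function $p(X)$, its *correlation function of order $k$* is the density of the measure
$$\int\sum\delta_{(x_{i_1},\dots,x_{i_k})}\,p(X)\,dX,$$
where the sum is over ordered $k$-tuples of distinct indices. Order zero means $\int p$. Let $\rho_k$ denote the correlation functions of $|\psi|^2$. The next proof uses a Schrödinger inequality in the sense of [16].

**Lemma 3.** *For every ball $B$ and every $k$, we have $\rho_k\le C_{B,k}\,\nu^k$ almost everywhere on $B^k$.*

*Proof.* We may assume $1\le k\le N$. Write $Y=(x_1,\dots,x_k)$. In (2.1) take $\phi=\theta(Y)\psi$, with $0\le\theta\in C_c^\infty$, and take real parts. Apply (2.3) to the other $N-k$ variables. Then discard $\theta|\nabla_Y\psi|^2$ and the interactions involving $Y$, all of which are nonnegative. The result is the distributional inequality
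$$\Delta\rho_k\ge2\sum_{i\le k}U_\ell(x_i)\,\rho_k .$$
Let $B'$ be a larger concentric ball. On $(B')^k$ we have $\Delta\rho_k\ge-C\rho_k$, so $e^{\sqrt C\,t}\rho_k(Y)$ is subharmonic in $(Y,t)$. The mean value inequality and Lemma 2 give, on $B^k$,
$$\rho_k\le C\int_{(B')^k}\rho_k\le C\langle n_{B'}^k\rangle\le C\nu^k .\qquad∎$$

## III. INSERTION AND REMOVAL OF A PARTICLE

### A. The Insertion Operator

An inserted particle must be correlated with the others at short distances. We use a product of scattering solutions, in the spirit of Jastrow [17] and Dyson [18].

Fix $0<R\le1$. From now on $\ell$ is large depending on $R$. The constants $C$ do not depend on $R$, and $o(1)$ refers to $\ell\to\infty$ with $R$ fixed.

Let $G_R$ be the Dirichlet Green function of $-\Delta$ in $|x|<R$, with pole at the origin. Choose a smooth radial $\zeta$ with values in $[0,1]$, compactly supported in $|x|<1$ and equal to 1 for $|x|\le1/2$. The function $\eta=\Delta(\zeta G_1)+\delta_0$ is smooth, has compact support, and has integral 1. Put
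$$\eta_R(x)=R^{-d}\eta(x/R),\qquad g(x)=1-\zeta(x/R)\Big(1-\frac{g_0(\ell x)}{g_0(\ell R)}\Big).$$
Then $0\le g\le1$. For $r_1/\ell<|x|<R$, the expression in large parentheses equals $\alpha\kappa G_R(x)$. Here $\alpha=(1-a/(\ell R))^{-1}$ if $d=3$, and $\alpha=\log\ell/\log(\ell R/a)$ if $d=2$. In both cases $\alpha\to1$. Hence
$$(-2\Delta+W_\ell)\,g=2\alpha\kappa\,\eta_R, \tag{3.1}$$
tested against compactly supported functions of finite energy.

Since $g_0$ is radial and monotone, the ball $|x|\le r_1/\ell$ contributes $O(\ell^{1-d})=o(\kappa)$ to $\|\nabla g\|_1$. Using the explicit form of $G_R$ outside this ball, we find
$$\|1-g\|_1+\|\nabla g\|_1\le C\kappa R . \tag{3.2}$$

Fix $f\in C_c^\infty(\mathbb R^d)$, real for bosons and $\mathbb C^m$-valued for fermions. For $X=(x_1,\dots,x_M)$ put
$$g_j=g(y-x_j),\qquad J(y,X)=\prod_jg_j,\qquad\sigma_X=\kappa\sum_j\delta_{x_j}.$$
The insertion operator and its adjoint are
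$$(A\Phi)(y,X)=f(y)J(y,X)\Phi(X),\qquad(A^*\Psi)(X)=\int\overline{f(y)}\,J(y,X)\Psi(y,X)\,dy .$$
For fixed $\ell$ and $M$, both are bounded between the form domains of $\mathcal E$. This follows from the Schwarz inequality in $y$ and the finiteness of $\int(|\nabla g|^2+W_\ell g^2)$.

### B. The Commutator

We study the form
$$\mathcal C(\Phi,\Psi)=\mathcal E(A\Phi,\Psi)-\mathcal E(\Phi,A^*\Psi).$$
Call a family of finite-energy pairs $\Phi(X),\Psi(y,X)$ *admissible* if the following bounds hold for every ball $B$.

1. For $k=0,1,2$, the order-$k$ correlation functions of $|\Phi|^2$, and of $|\Psi(y,\cdot)|^2$ for almost every $y\in B$, are at most $C_B\nu^k$ on $B^k$.
2. $\int\sum_j1_B(x_j)|\nabla_j\Phi|^2\le C_B\nu$.

Let $p$ denote $|\Phi|^2$ or $|\Psi|^2$. From $1-J\le\sum_j(1-g_j)$ and (3.2) we get
$$\iint_{y\in B}(1-J)\,p\le C\kappa\nu R . \tag{3.3}$$
Separating the diagonal and off-diagonal terms of a double sum gives
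$$\iint_{y\in B}|\eta_R*\sigma_X(y)|^2\,p\le C\kappa^2\big(\nu R^{-d}+\nu^2\big)\le C\kappa\nu . \tag{3.4}$$

**Lemma 4.** *For an admissible family,*
$$\mathcal C(\Phi,\Psi)=\iint\overline{\big(hf+2f\,\eta_R*\sigma_X\big)(y)}\ \overline{\Phi(X)}\,\Psi(y,X)\,dy\,dX+O(\kappa\nu R)+o(1).$$

*Proof.* Write $W_j=W_\ell(y-x_j)$ and $\nabla g_j=(\nabla g)(y-x_j)$. Let $J_j$ and $J_{jk}$ be the product $J$ with the indicated factors omitted. Put $G=\bar f\,\bar\Phi\,\Psi$.

Suppose first that $\Phi$ and $\Psi$ are bounded and compactly supported. The potential terms involving only $X$ cancel in $\mathcal C$, leaving
$$\mathcal C=\iint\bar\Phi\,\nabla_y(\bar fJ)\cdot\nabla_y\Psi+\Big(U_\ell(y)+\sum_jW_j\Big)JG+\bar f\sum_j\nabla_jJ\cdot\big(\bar\Phi\nabla_j\Psi-\Psi\nabla_j\bar\Phi\big).$$
The product rule and one integration by parts in $y$ turn this into
$$\mathcal C=\iint\bar\Phi\Psi\big[J(-\Delta+U_\ell)\bar f-2\nabla\bar f\cdot\nabla_yJ\big]-2\iint\bar f\,\Psi\sum_j\nabla_jJ\cdot\nabla_j\bar\Phi+\sum_jS_j, \tag{3.5}$$
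where
$$S_j=\iint J_j\nabla g_j\cdot(\nabla_y-\nabla_j)G+W_jg_jJ_jG .$$

The function $J_jG$ lies in $H^1$ and has compact support. Since $\nabla g_j$ depends only on $y-x_j$,
$$\iint\nabla g_j\cdot(\nabla_y+\nabla_j)(J_jG)=0.$$
Therefore
$$S_j=\iint2\nabla g_j\cdot\nabla_y(J_jG)+W_jg_jJ_jG-G\,\nabla g_j\cdot\nabla_yJ_j .$$
Applying (3.1) in the variable $y$ gives
$$S_j=2\alpha\kappa\iint\eta_R(y-x_j)J_jG-\sum_{k\neq j}\iint J_{jk}\,\nabla g_j\cdot\nabla g_k\;G . \tag{3.6}$$

We now estimate the terms for a general admissible pair. Put $\epsilon=\kappa\nu R\le1$, and use (3.2) together with $2|\Phi\Psi|\le|\Phi|^2+|\Psi|^2$.

- The term containing $\nabla\bar f\cdot\nabla_yJ$ is at most $C\nu\|\nabla g\|_1\le C\epsilon$.
- The last term of (3.6), summed over $j$, is at most $C\nu^2\|\nabla g\|_1^2\le C\epsilon$.
- The term containing $\nabla_j\bar\Phi$ is at most
$$\iint|f|\sum_j|\nabla g_j|\big(|\Psi|^2+|\nabla_j\Phi|^2\big)\le C\nu\|\nabla g\|_1\le C\epsilon .$$
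For its second part we integrate over $y$ first, since $\Phi$ does not depend on $y$.
- Replacing $J$ by 1 in the first term of (3.5) costs at most $C\epsilon$, by (3.3).
- Replacing $J_j$ by 1 in the first term of (3.6), summed over $j$, costs at most $C\kappa\nu^2\|\eta\|_1\|1-g\|_1\le C\epsilon$.

These estimates show in particular that the integrals converge absolutely. So the identity obtained by inserting (3.6) into (3.5) extends to admissible pairs. To see this, truncate $\Phi$ and $\Psi$ in size and support. The truncations converge in the form norms and are dominated by $|\Phi|$ and $|\Psi|$. The form $\mathcal C$ and the term containing $\nabla_j\bar\Phi$ are continuous in these norms, and dominated convergence handles the other terms.

Finally, replacing $\alpha$ by 1 and $U_\ell$ by $s$ costs $o(1)$. ∎

### C. The State with One Particle Removed

Let $b(f)$ and $b^*(f)$ be the usual annihilation and creation operators. Put
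$$\Psi_0(y,X)=(N/\nu)^{1/2}\psi(y,X),\qquad\Phi_0=A^*\Psi_0 .$$

**Lemma 5.** *The pair $(\Phi_0,\Psi_0)$ is admissible, and*
$$\|\Phi_0-\nu^{-1/2}b(f)\psi\|^2\le C\kappa\nu R .$$

*Proof.* The order-$k$ correlation function of $|\Psi_0(y,\cdot)|^2$ is $\rho_{k+1}(y,\cdot)/\nu$. If $B$ contains the support of $f$, then $|\Phi_0|^2\le C\int_B|\Psi_0|^2dy$. So Lemma 3 gives the first admissibility condition.

By the Schwarz inequality,
$$|\nabla_j\Phi_0|^2\le C\int_B|\nabla_j\Psi_0|^2dy+C\|\nabla g\|_1\int_B|\nabla g_j|\,|\Psi_0|^2dy .$$
Sum over $x_j\in B$ and integrate. The first term is at most $C\nu$ by Lemma 2 with $k=1$. The second is at most $C\nu\|\nabla g\|_1^2$. This gives the second condition.

The last assertion follows from (3.3), since $\nu^{-1/2}b(f)\psi=\int\bar f\,\Psi_0\,dy$. ∎

## IV. THE FERMI GAS

In this section we prove Theorem 2. Here $\nu=1$ and we take $R=1$. Since $\kappa\to0$, Lemma 4 and (3.4) reduce to
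$$\mathcal C(\Phi,\Psi)=(hf\otimes\Phi,\Psi)+o(1). \tag{4.1}$$
As $0\le\gamma^{(1)}\le I$, every sequence $\ell\to\infty$ has a subsequence along which $\gamma^{(1)}$ converges weakly to an operator $\gamma$, with $0\le\gamma\le I$. We shall identify $\gamma$.

Consider removal first. By (2.1) and (2.3),
$$\mathcal C(\Phi_0,\Psi_0)=E_N\|\Phi_0\|^2-\mathcal E(\Phi_0)\le0.$$
By (4.1) and Lemma 5, the left side is $(b(f)\psi,b(hf)\psi)+o(1)$. Hence $(hf,\gamma f)$ is real and
$$(hf,\gamma f)\le0 . \tag{4.2}$$

For insertion, let $\Pi$ be the antisymmetrizing projection and put $\Psi=(N+1)\Pi A\psi$. Then
$$\mathcal C(\psi,\Psi)=(N+1)\big(\mathcal E(\Pi A\psi)-E_N\|\Pi A\psi\|^2\big)\ge0 .$$

We check that $(\psi,\Psi)$ is admissible. Write $x_0=y$, let $X_i$ be $(x_0,\dots,x_N)$ with $x_i$ omitted, and let $B$ contain the support of $f$. The function $\Psi$ is a signed sum of the $N+1$ terms $(A\psi)(x_i,X_i)$, and only those with $x_i\in B$ can be nonzero. Thus
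$$|\Psi|^2\le C\sum_{i=0}^N1_B(x_i)\big(1+n_B(X_i)\big)|\psi(X_i)|^2 .$$
After division by $N+1$, the right side describes a configuration weighted by $(1+n_B)|\psi|^2$, with one further point placed uniformly in $B$. Its correlation functions are locally bounded by Lemma 3. The order-$k$ correlation function of $|\Psi(y,\cdot)|^2$ is the order-$(k+1)$ function of $|\Psi|^2/(N+1)$. Together with Lemmas 2 and 3 for $\psi$, this proves admissibility.

The same counting of terms gives
$$\|\sqrt{N+1}\,\Pi A\psi-b^*(f)\psi\|^2\le C\iint_{y\in B}(1+n_B)(1-J)|\psi|^2\le C\|1-g\|_1\to0 .$$
So (4.1) reads $\mathcal C(\psi,\Psi)=(b^*(hf)\psi,b^*(f)\psi)+o(1)$. The anticommutation relations then give
$$(hf,(I-\gamma)f)\ge0 . \tag{4.3}$$

What follows is the standard characterization of a free Fermi ground state (compare [19, Sec. 5.3]). The Stark operator $h$ is essentially self-adjoint on $C_c^\infty$ and has no eigenvalues. Hence (4.2) and (4.3) hold on its whole domain. Since $(hf,\gamma f)$ is real, polarization shows that $\gamma$ commutes with $h$.

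For $f$ with bounded spectral support in $(0,\infty)$, (4.2) says that $\|\gamma^{1/2}h^{1/2}f\|^2\le0$. So $\gamma=0$ on the positive spectral subspace. In the same way, (4.3) gives $\gamma=I$ on the negative one. Thus $\gamma=K_d\otimes I_m$, whatever the subsequence.

Since $\gamma$ is a projection, for every $f\in L^2$ we have
$$b((I-\gamma)f)\,\psi\to0,\qquad b^*(\gamma f)\,\psi\to0 .$$
In the expectation of a product of creation and annihilation operators, split each argument as $\gamma f+(I-\gamma)f$. Anticommute the two kinds of operators just displayed to the right, and their adjoints to the left. Only the complete contractions survive in the limit. This proves weak convergence of $\gamma^{(k)}$ to the stated determinant.

For real $\chi\in C_c^\infty$, the positive operators $\Gamma=\chi^{\otimes k}\gamma^{(k)}\chi^{\otimes k}$ have fixed compact support. By Lemma 2 they satisfy $\operatorname{tr}(1-\Delta)\Gamma\le C$. They are therefore precompact in trace norm, and local convergence follows.

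In particular, the factorial moments of $n_\Lambda$ converge to those of the law with generating function
$$z\mapsto\det\big(I-(1-z)1_\Lambda K_d1_\Lambda\big)^m.$$
This function is entire, so the law is determined by its moments. Theorem 2 follows. ∎

## V. THE BOSE GAS

### A. Uniqueness for the Vector Painlevé Equation

We first prove Theorem 3. Write
$$[\phi]_\varrho=\int|\nabla\phi|^2+(s+2\varrho)|\phi|^2 .$$
Since $q>0$ and $h_{q^2}q=0$, every compactly supported $\phi\in H^1$ satisfies
$$[\phi]_{q^2}=\int q^2|\nabla(\phi/q)|^2\ge0. \tag{5.1}$$
We shall also use the bound $q^2\le C(1+|s|)$. Below, $\chi$ is a real Lipschitz function of compact support.

By Sobolev's inequality $u\in L^6_{\rm loc}$, so $h_\varrho u\in H^{-1}_{\rm loc}$. In (b) take $f=\varphi_\epsilon(x-\cdot)$, where $\varphi_\epsilon$ is a mollifier. Multiply by a nonnegative test function of $x$, integrate, and let $\epsilon\to0$. This gives
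$$\tfrac12\Delta\varrho\ge|\nabla u|^2+(s+2\varrho)\varrho . \tag{5.2}$$
As in Lemma 3, it follows that $\varrho$ is locally bounded. Hence (5.2) may be tested against any bounded nonnegative $H^1$ function of compact support. Also, (a) extends to vector-valued $H^1$ functions of compact support.

**1. The bound $|u|\le q$.** This step adapts an argument of Brezis [20]. Put $z=(|u|-q)_+$. Test (5.2) against $\chi^2z/|u|$, use $|\nabla u|\ge|\nabla|u||$, and subtract the equation for $q$. Where $z>0$ we have $|u|^3-q^3\ge z(q^2+z^2)$, so
$$[\chi z]_{q^2}+2\int\chi^2z^4\le\int|\nabla\chi|^2z^2 .$$
Drop the first term by (5.1), and take $\chi=\zeta_L^2$ with $\zeta_L(x)=\zeta(x/L)$. The Schwarz inequality gives
$$\int\zeta_L^4z^4\le4\int|\nabla\zeta_L|^4=CL^{d-4}.$$
Letting $L\to\infty$, we find $z=0$.

**2. The growth of the tangential energy.** Applying (a) to $\chi q$ and using (5.1) gives
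$$2\int\chi^2q^2(q^2-\varrho)\le\int q^2|\nabla\chi|^2 . \tag{5.3}$$
Testing (5.2) against $\chi^2$ gives $[\chi u]_\varrho\le\int\varrho|\nabla\chi|^2$. Since $\varrho\le q^2$, these inequalities combine to
$$\int q^2|\nabla(\chi u/q)|^2=[\chi u]_\varrho+2\int\chi^2\varrho\,(q^2-\varrho)\le2\int q^2|\nabla\chi|^2 .$$
Take $\chi=\zeta_{2L}$. The tangential gradient $\nabla'$ annihilates $q$, so for $L\ge1$,
$$\int_{|x|<L}|\nabla'u|^2\le CL^{d-1}\le CL^2 . \tag{5.4}$$

**3. The density depends only on $s$.** Quadratic growth is what allows a logarithmic cutoff, as in the work of Ambrosio and Cabré [21] on De Giorgi's conjecture.

Fix a tangential vector $t$. Put $u^t=u(\cdot+t)$, $\varrho^t=|u^t|^2$, $v=u^t-u$ and $\bar\varrho=(\varrho+\varrho^t)/2$. Then
$$h_{\varrho^t}u^t-h_\varrho u=h_{\bar\varrho}\,v+(\varrho^t-\varrho)(u^t+u),\qquad v\cdot(u^t+u)=\varrho^t-\varrho .$$
In (b) take $f=\varphi_\epsilon(x+t-\cdot)-\varphi_\epsilon(x-\cdot)$. Multiply by $\chi(x)^2$, integrate, and let $\epsilon\to0$. We obtain
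$$[\chi v]_{\bar\varrho}+\int\chi^2(\varrho^t-\varrho)^2\le\int|\nabla\chi|^2|v|^2 . \tag{5.5}$$
Both $\varrho$ and $\varrho^t$ satisfy (a), hence so does $\bar\varrho$. The first term in (5.5) is therefore nonnegative.

By (5.4), $\int_{|x|<r}|v|^2\le C_tr^2$ for $r\ge1$. Let $\chi$ equal 1 for $|x|\le L$, equal $\log(L^2/|x|)/\log L$ for $L\le|x|\le L^2$, and vanish beyond. Summing over dyadic shells bounds the right side of (5.5) by $C_t/\log L$. Hence $\varrho^t=\varrho$ for every tangential $t$.

**4. Identification of $u$.** In (5.3) take $\chi=\chi_1(s)\chi_2(x'/L)$, divide by $L^{d-1}\int\chi_2^2$, and let $L\to\infty$. This gives
$$2\int\chi_1^2\,q^2(q^2-\varrho)\,ds\le\int q^2(\chi_1')^2\,ds .$$
Use the same logarithmic cutoff for $\chi_1$. Since $q^2\le C(1+|s|)$, the right side tends to zero. Together with step 1, this gives $\varrho=q^2$.

Write $u=qe$ with $|e|=1$. Then $|\nabla u|^2=(q')^2+q^2|\nabla e|^2$, while (5.2) and (1.1) give $|\nabla u|^2\le(q')^2$. So $e$ is constant, and Theorem 3 is proved. ∎

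### B. The Limiting Density and Density Matrix

We turn to Theorem 1. Now $\kappa\nu=1$. We do not yet know that the limiting density is nonrandom, so we shall condition on it.

By Lemma 2, the random measures $\sigma_X$, with $X$ distributed according to $|\psi|^2$, are tight in the vague topology. Pass to a subsequence along which they converge in law to a random measure $\varrho$. Denote its law by $\mathbb P$ and expectation by $\mathbb E$.

Let $\mathcal F$ be the class of functions
$$F(\sigma)=\varphi\big(\sigma(\beta_1),\dots,\sigma(\beta_r)\big),$$
with $\beta_i\in C_c^\infty$ real and $\varphi$ real, bounded and Lipschitz. For $F\in\mathcal F$, let $\Gamma_\ell(F)$ be the operator with kernel
$$w(x)\,w(y)\int F(\sigma_X)\,\Psi_0(x,X)\,\overline{\Psi_0(y,X)}\,dX .$$
It is positive when $F\ge0$. Deleting one particle changes $F(\sigma_X)$ by $O(\kappa)$. Lemma 2 supplies uniform integrability and control at spatial infinity. Hence, for bounded continuous $\beta$,
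$$\operatorname{tr}\beta\,\Gamma_\ell(F)\to\mathbb E\big[F(\varrho)\,\varrho(\beta w^2)\big]. \tag{5.6}$$
Since $|F|\in\mathcal F$, it follows that
$$\limsup\|\Gamma_\ell(F)\|_1\le\mathbb E\big[|F(\varrho)|\,\varrho(w^2)\big]. \tag{5.7}$$

Lemma 2 also gives $\operatorname{tr}(1-\Delta+|x|)\Gamma_\ell(1)\le C$. So for each $F$ the family $\Gamma_\ell(F)$ is precompact in trace norm. The class $\mathcal F$ is dense in the separable space $L^1(\varrho(w^2)\mathbb P)$. By (5.7) and a diagonal argument, we may assume that $\Gamma_\ell(F)\to\Gamma(F)$ in trace norm for all $F\in\mathcal F$. The map $\Gamma$ extends boundedly to this $L^1$ space.

The Dunford–Pettis theorem [22, Ch. III] states that a bounded linear map from $L^1$ of a finite measure into a separable dual Banach space is integration against a bounded measurable function. The trace class is such a space. Therefore
$$\Gamma(F)=\mathbb E[F(\varrho)\,\Gamma_\varrho]$$
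for a measurable family of positive trace class operators $\Gamma_\varrho$.

By (5.6), the diagonal of $\Gamma_\varrho$ is $w^2\varrho$ almost surely. By lower semicontinuity, $\mathbb E\operatorname{tr}(-\Delta\Gamma_\varrho)<\infty$. Diagonalizing $\Gamma_\varrho$, we obtain for almost every $\varrho$ a function $u=(u_k)_{k\ge1}\in H^1_{\rm loc}$, with square-summable values, such that
$$\Gamma_\varrho(x,y)=w(x)w(y)\sum_ku_k(x)\overline{u_k(y)},\qquad\varrho=|u|^2dx .$$
We identify $\varrho$ with its density. We regard the target of $u$ as a real Hilbert space, with the real part of the usual inner product.

Write $\Psi_0(f)=\int f(y)\Psi_0(y,\cdot)\,dy$. For real $f_1,f_2\in C_c^\infty$, our construction gives
$$\operatorname{Re}\int F(\sigma_X)\,\overline{\Psi_0(f_1)}\,\Psi_0(f_2)\,dX\to\mathbb E\big[F(\varrho)\,u(f_1)\cdot u(f_2)\big]. \tag{5.8}$$
By truncation and Lemma 2, this remains true with $F(\sigma)$ replaced by $F(\sigma)\sigma(\beta)$, where $\beta\in C_c^\infty$ is real.

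Finally, Lemma 3 shows that $\mathbb E[\varrho\otimes\varrho]$ has locally bounded density. (The diagonal part of $\langle\sigma_X\otimes\sigma_X\rangle$ has local mass $O(\kappa)$ and disappears in the limit.) Mollification and Fatou's lemma then give $\mathbb E\int_B\varrho^2<\infty$ for every ball $B$. Consequently
$$\mathbb E\int_B|\eta_R*\varrho-\varrho|^2\to0\qquad(R\to0). \tag{5.9}$$

### C. The Two Inequalities

Fix a real $f\in C_c^\infty$ and $F\in\mathcal F$, and write $F$ also for $F(\sigma_X)$. For a suitable ball $B$ we have $|\nabla_XF|^2\le C\kappa^2n_B$.

**Insertion.** The pair $(\psi,F^2A\psi)$ is admissible by Lemmas 2 and 3. We use (2.1), (2.2), and the fact that (2.3) needs no symmetry for bosons:
$$\operatorname{Re}\mathcal C(\psi,F^2A\psi)=\mathcal E(FA\psi)-E_N\|FA\psi\|^2-\int|\nabla F|^2|A\psi|^2\ge-C\kappa .$$
Apply Lemma 4. In its main term, replace the factor $J$ in $A\psi$ by 1. By (3.3) and (3.4) this costs $O(R^{1/2})$. Letting $\ell\to\infty$ gives
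$$\mathbb E\Big[F(\varrho)^2\int f\,\big(hf+2f\,\eta_R*\varrho\big)\Big]\ge-CR^{1/2}.$$
Now let $R\to0$ and use (5.9):
$$\mathbb E\Big[F(\varrho)^2\int f\,h_\varrho f\Big]\ge0 . \tag{5.10}$$

**Removal.** The pair $(F^2\Phi_0,\Psi_0)$ is admissible by Lemma 5 and the bound on $\nabla F$. By (2.1)–(2.3),
$$\operatorname{Re}\mathcal C(F^2\Phi_0,\Psi_0)=E_N\|F\Phi_0\|^2-\mathcal E(F\Phi_0)+\int|\nabla F|^2|\Phi_0|^2\le C\kappa .$$
Apply Lemma 4 and replace $\Phi_0$ by $\Psi_0(f)$. By Lemma 5 and (3.4) this costs $O(R^{1/2})$.

For fixed $R$, approximate $f(y)\eta_R(y-x)$ uniformly by finite sums $\sum_kf_k(y)\beta_k(x)$ of real smooth functions supported in a fixed ball. By Lemma 2, the resulting error is small uniformly in $\ell$. Applying (5.8) to each term gives
$$\mathbb E\Big[F(\varrho)^2\;u(f)\cdot u\big(hf+2f\,\eta_R*\varrho\big)\Big]\le CR^{1/2}.$$
If $B$ contains the support of $f$, then $|u(f)\cdot u(f\xi)|\le C\varrho(B)\|\xi\|_{L^2(B)}$. So (5.9) allows us to let $R\to0$, and
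$$\mathbb E\big[F(\varrho)^2\;u(f)\cdot u(h_\varrho f)\big]\le0 . \tag{5.11}$$

### D. Completion of the Proof

The factors multiplying $F(\varrho)^2$ in (5.10) and (5.11) are integrable functions of $\varrho$, and $F\in\mathcal F$ is arbitrary. Hence (a) and (b) of Theorem 3 hold almost surely for each $f$. By continuity, a countable dense set of test functions gives them almost surely for all $f$ at once.

Theorem 3 now shows that, almost surely,
$$\varrho=q^2,\qquad\Gamma_\varrho(x,y)=w(x)q(x)\,w(y)q(y).$$
These limits do not depend on the subsequence. This proves the convergence of the empirical measure. Since $\Gamma_\ell(1)=\kappa\,w\gamma^{(1)}w$, it also proves the case $k=1$ of Theorem 1.

For general $k$, fix a ball $B$. Let $P$ be the orthogonal projection onto $q1_B$, and let $n_+$ be the second quantization of $1_B-P$. It commutes with $n_B$ and satisfies $0\le n_+\le n_B$. The case $k=1$ gives $\langle n_+\rangle=o(\nu)$. By Lemma 2,
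$$\operatorname{tr}\big(1_B^{\otimes k}-P^{\otimes k}\big)\gamma^{(k)}\le k\langle n_+n_B^{k-1}\rangle\le k\langle n_+\rangle^{1/2}\langle n_B^{2k-1}\rangle^{1/2}=o(\nu^k).$$
On the other hand, convergence of the empirical measure and Lemma 2 give
$$\kappa^k\operatorname{tr}1_B^{\otimes k}\gamma^{(k)}\to\Big(\int_Bq^2\Big)^k .$$
Since $\gamma^{(k)}$ is positive and $P^{\otimes k}$ has rank one, the restriction of $\kappa^k\gamma^{(k)}$ to $B^k$ converges in trace norm to $(\int_Bq^2)^kP^{\otimes k}$. This completes the proof of Theorem 1. ∎
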